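# Minimal penalties for model selection in affine causal processes with singular Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice among finitely many affine causal time series models by penalized Gaussian quasi-likelihood, when the Fisher information may be singular. The parameter set is compact and convex, and the models have $s\ge2$ derivatives in the parameter, with the usual Lipschitz and contraction conditions. The noise has $r>2$ moments, and the information has corank at most $\nu\ge1$. With $\beta=\nu/s$, the critical exponent of the penalty over this class is
$$a=\max\Big\{\frac{4+2\beta-r}{r(1+\beta)},\ \frac{2\beta}{r(r+\beta-2)}\Big\}.$$
Every sublinear penalty that dominates $n^a(\log n)^{18}$ and the initialization error is strongly consistent. For every $a'<a$, we construct an identifiable finite-memory family in which all penalties $O(n^{a'})$ select the wrong model with probability tending to one. Hence the consistency theorem of Bardet, Kamila and Kengne (2019), stated without a nondegeneracy assumption, fails in that generality. With four moments, $\sqrt n$ is the smallest power penalty valid in all dimensions.

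We also find the critical multiple of $\log n$ for identifiable families with stretched exponential tails, geometric Lipschitz coefficients and a regular true model. In that class, with two derivatives, BIC is consistent if $\mathbb E\xi_0^4+(\mathbb E\xi_0^3)^2<5$, and it can fail if this quantity exceeds $5$.

**Keywords:** model selection, affine causal processes, minimal penalty, BIC, singular information.

## 1. Introduction

A penalized criterion recovers the true model only if its penalty outweighs what superfluous parameters gain by fitting the noise. In regular models this gain is bounded in probability, so every diverging sublinear penalty is consistent. The argument requires an invertible Fisher information. We determine how large the gain can be without this property, for the following time series.

**Class $\mathcal{AC}(M,f)$.** These are the solutions of
$$X_t=M(X_{t-1},X_{t-2},\dots)\,\xi_t+f(X_{t-1},X_{t-2},\dots),\qquad t\in\mathbb Z,\tag{1.1}$$
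where the $\xi_t$ are i.i.d. with mean $0$ and variance $1$.

Bardet, Kamila and Kengne [2] select a model $m$ in this class by adding $|m|\kappa_n$ to minus twice the maximal quasi-log-likelihood. Their Theorem 3.1 asserts consistency under four moments, identifiability, two derivatives in the parameter and Lipschitz conditions in the past. For geometric Lipschitz coefficients it allows any diverging sublinear $\kappa_n$, and their simulations compare $\log n$ (BIC) with $\sqrt n$. Their nondegeneracy Assumption Var is not a hypothesis of that theorem, although its proof uses it [2, Lemma 3]. The later results for this class in [3, 12, 13] assume nondegeneracy.

Singular models have mostly been studied under structural conditions. Rotnitzky et al. [17] treat corank one when a higher derivative does not vanish, and [6, 20] treat analytic models. Gassiat and van Handel [9] obtain the minimal order $\log\log n$ for independent data under a local entropy bound. Mendes [15] proves the consistency of BIC-type penalties in non-identified dependent regressions, assuming exponential moments and a linear approximation property. Without such structure, Nguyen [16], extending [19], proves that $\kappa_n/\sqrt n\to\infty$ suffices for independent data and a loss with a square integrable Lipschitz constant. We know of no result that locates the threshold between these rates from smoothness and moments alone.

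We therefore ask two questions.

1. How large must the penalty be if only the smoothness, the number of moments and the corank are known?
2. When is BIC enough?

(i) With $s$ derivatives, $r>2$ moments and corank at most $\nu$, and under the standing assumptions of Section 2, the critical exponent is
$$a=a(r,\beta)=\begin{cases}\dfrac{4+2\beta-r}{r(1+\beta)}&\text{if }r\le4+\beta,\\[3mm]\dfrac{2\beta}{r(r+\beta-2)}&\text{if }r\ge4+\beta,\end{cases}\qquad\beta=\frac\nu s.\tag{1.2}$$
It is positive for every finite $r$. The upper bound needs neither identifiability nor a mixing rate. The lower bound holds for identifiable families with finite memory, so it is unrelated to the slowly decaying coefficients through which [2] suggests that BIC may fail.

(ii) For identifiable families with light tails, geometric coefficients and a regular true model, the critical penalty is $(\Lambda/s)\log n$. The constant $\Lambda$ depends only on the skewness and the kurtosis of the noise.

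Several ideas come from earlier work. Making a likelihood ratio diverge through many nearly orthogonal directions goes back to Hartigan [11]; see Fukumizu [8] for the order $\log n$. The role of the local envelope under heavy tails is due to Han and Wellner [10] and Kuchibhotla and Patra [14], whose general theorems assume a bound on this envelope and independent data. Our main step derives a pathwise envelope bound from smoothness and corank. It uses bases of maximal determinant, the barycentric spanners of [1], and a count in the spirit of the eluder dimension of [18].

Section 2 fixes the setting and Section 3 states the results. Section 4 describes the extremal examples. The proofs are collected in Section 5.

## 2. Definitions and Assumptions

### 2.1. Notation and assumptions

We write $|\cdot|$ for the Euclidean norm or the cardinality, $x^+=\max(x,0)$, and $\mathbb R^\infty$ for the finitely supported real sequences. The positive constants $c,C$ do not depend on the sample size and may change from line to line.

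Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $f_\theta,M_\theta:\mathbb R^\infty\to\mathbb R$ be given for $\theta\in\Theta$.

**Assumption D.** $\inf_{\theta,x}M_\theta(x)>0$.

**Assumption S$(s)$.** The maps $\theta\mapsto f_\theta(x)$ and $\theta\mapsto M_\theta(x)$ are $C^s$. There is a summable sequence $(\alpha_j)$ such that each of their partial derivatives $\Psi_\theta$ of order $0,\dots,s$ satisfies
$$\sup_{\theta\in\Theta}|\Psi_\theta(x)-\Psi_\theta(y)|\le\sum_{j\ge1}\alpha_j|x_j-y_j|,\qquad x,y\in\mathbb R^\infty.$$

We speak of the *geometric case* if $\alpha_j=O(\rho^j)$ for some $\rho<1$.

Let $\alpha_j(f_\theta)$ and $\alpha_j(M_\theta)$ be the Lipschitz constants of these two functions in $x_j$, and set
$$\Theta(r)=\Big\{\theta:\ \sum_j\alpha_j(f_\theta)+\|\xi_0\|_r\sum_j\alpha_j(M_\theta)<1\Big\}.$$
If $\|\xi_0\|_r<\infty$ and $\theta\in\Theta(r)$, then (1.1) has a stationary ergodic solution in $L^r$, adapted to $\mathcal F_t=\sigma(\xi_i,\,i\le t)$; see [4, 5].

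### 2.2. The framework

A model is a set $m\subset\{1,\dots,d\}$, with parameter set $\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$. Let $\mathcal M$ be a family of models. We observe $X_1,\dots,X_n$ from the solution with parameter $\theta^*\in\Theta(m^*)$, where $m^*\in\mathcal M$.

A superscript $t$ denotes evaluation at $(X_{t-1},X_{t-2},\dots)$. Put
$$g_t(\theta)=\frac1{M^t_{\theta^*}}\Big(f^t_\theta-f^t_{\theta^*},\ \sqrt2\,(M^t_\theta-M^t_{\theta^*})\Big),\qquad\Theta^*=\{\theta\in\Theta:\ g_0(\theta)=0\text{ a.s.}\}.$$
We call $m$ *correct* if $\Theta(m)$ meets $\Theta^*$. At $\theta\in\Theta(m)\cap\Theta^*$ the information matrix is
$$F(\theta,m)=2\big(\mathbb E\langle\partial_ig_0(\theta),\partial_jg_0(\theta)\rangle\big)_{i,j\in m}.$$
The *corank* $\nu(m)$ is the largest dimension of its kernel over these $\theta$. We set $\nu(m)=0$ if $m$ is not correct.

**Assumption H$(r,s)$.** Here $r>2$, and $s\ge2$ is an integer. We have $\|\xi_0\|_r<\infty$ and $\Theta\subset\Theta(r)$, Assumptions D and S$(s)$ hold, and every correct $m\ne m^*$ in $\mathcal M$ has $|m|>|m^*|$.

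The last requirement only defines the target $m^*$. It follows from the next assumption, which we impose only where stated.

**Assumption Id.** If $(f^0_\theta,M^0_\theta)=(f^0_{\theta'},M^0_{\theta'})$ a.s., then $\theta=\theta'$. Moreover, $m^*$ is the set of nonzero coordinates of $\theta^*$.

### 2.3. The Gaussian quasi-likelihood and the model selection criterion

Let $q_t(\theta)=(X_t-f^t_\theta)^2/(M^t_\theta)^2+2\log M^t_\theta$ and $L_n=-\frac12\sum_{t=1}^nq_t$. Replacing the $X_i$ with $i\le0$ by $0$ gives the observable versions $\widehat q_t$ and $\widehat L_n$. Let $\widehat\theta(m)$ maximize $\widehat L_n$ on $\Theta(m)$, and let $\widehat m$ minimize over $\mathcal M$ the criterion
$$\widehat C(m)=-2\widehat L_n(\widehat\theta(m))+|m|\kappa_n.$$
For $g=(\mu,\sqrt2(\sigma-1))$ with $\sigma>0$, define
$$z(g,\xi)=\xi^2-\frac{(\xi-\mu)^2}{\sigma^2}-2\log\sigma.$$
Then $z_t(\theta):=z(g_t(\theta),\xi_t)=q_t(\theta^*)-q_t(\theta)$, and
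$$Z_n(\theta):=\sum_{t=1}^nz_t(\theta)=2\big(L_n(\theta)-L_n(\theta^*)\big).$$

The initialization error is negligible when
$$\sup_\Theta|\widehat L_n-L_n|=o(\kappa_n)\quad\text{a.s.}\tag{2.1}$$
This is the property that [2, Lemma 1] derives from its Assumption K. In the geometric case the left side is a.s. bounded (see Section 5), so (2.1) holds whenever $\kappa_n\to\infty$.

## 3. Asymptotic results

### 3.1. The critical exponent under a moment assumption

**Theorem 3.1.** *Assume H$(r,s)$. Let $\nu\ge1$ be an integer with $\nu(m)\le\nu$ for all $m\in\mathcal M$, and let $a$ be given by (1.2). Almost surely, for all large $n$,*
$$\max_{m\in\mathcal M}\ \sup_{\theta\in\Theta(m)}Z_n(\theta)\le Cn^a(\log n)^{18}.$$
*If moreover (2.1) holds, $\kappa_n=o(n)$ and $\kappa_n/(n^a(\log n)^{18})\to\infty$, then almost surely $\widehat m=m^*$ for all large $n$, and $\operatorname{dist}(\widehat\theta(\widehat m),\Theta^*)\to0$.*

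The exponent cannot be lowered.

**Theorem 3.2.** *Let $r>2$, let $s\ge2$ and $\nu\ge1$ be integers, and let $a'<a(r,\nu/s)$. There are a standardized Student noise and a family of two nested models $m^*\subset m$ such that:*

1. *H$(r,s)$ and Id hold, $\theta^*$ is interior to $\Theta$, $\nu(m^*)=0$ and $\nu(m)=|m|-|m^*|=\nu$;*
2. *the functions $f_\theta$ and $M_\theta$ depend on a fixed finite number of lags;*
3. *$\mathbb P(\widehat m=m^*)\to0$ for every penalty, possibly data dependent, with $\kappa_n=O_P(n^{a'})$.*

Since $a(r,\beta)<2/r$ and $a(r,\beta)\to2/r$ as $\beta\to\infty$, we obtain the following.

**Corollary 1.** *Let $0<\delta<1$. The penalty $n^\delta$ is consistent for all families, of any dimension, that satisfy H$(r,s)$ and (2.1) if and only if $\delta\ge2/r$. This remains true if Id is also required.*

For $r=4$ this singles out the penalty $\sqrt n$ of the simulations in [2]. Some values of $a$ for $s=2$ are given below.

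| | $\nu=1$ | $\nu=2$ | $\nu=4$ | $\nu\to\infty$ |
|---|---|---|---|---|
| $r=3$ | 4/9 | 1/2 | 5/9 | 2/3 |
| $r=4$ | 1/6 | 1/4 | 1/3 | 1/2 |
| $r=6$ | 1/27 | 1/15 | 1/9 | 1/3 |
| $r=8$ | 1/52 | 1/28 | 1/16 | 1/4 |

**Remark 1.** For $r\ge4$, the families of Theorem 3.2 satisfy the hypotheses of [2, Theorem 3.1] with $\kappa_n=\log n$, because the series in Assumption K has finitely many nonzero terms. (That assumption also mentions a condition $B(\Theta)$ which is not defined there. We read it as differentiability in $\theta$.) So the theorem needs either an additional hypothesis, such as Var, or a polynomial penalty.

### 3.2. The critical constant under light tails

Put $\zeta_t=(\xi_t,(\xi_t^2-1)/\sqrt2)$ and $\mu_j=\mathbb E\xi_0^j$. When $\mu_4<\infty$, let $\Lambda$ be the largest eigenvalue of
$$\Sigma=\operatorname{Cov}(\zeta_0)=\begin{pmatrix}1&\mu_3/\sqrt2\\ \mu_3/\sqrt2&(\mu_4-1)/2\end{pmatrix}.$$

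**Theorem 3.3.** *Assume H$(r,s)$ in the geometric case, and suppose that for some $\gamma_0>0$,*
$$\mathbb E\exp(|\xi_0|^{\gamma_0})+\mathbb E\exp(|X_0|^{\gamma_0})<\infty.\tag{3.1}$$
*For every correct $m$ and every $\varepsilon>0$,*
$$\mathbb P\Big(\sup_{\Theta(m)}Z_n\le\big(\Lambda\nu(m)/s+\varepsilon\big)\log n\Big)\to1.$$
*If moreover Id holds and $\nu(m^*)=0$, then $\mathbb P(\widehat m=m^*)\to1$ whenever $\kappa_n=o(n)$ and $\liminf\kappa_n/\log n>\Lambda/s$.*

**Theorem 3.4.** *Take any noise with $\mu_4<\infty$, integers $s\ge2$ and $\nu\ge1$, and $0<\kappa<\Lambda/s$. There is a family $\{m^*,m\}$ in the geometric case, with true process $X=\xi$, which has property 1 of Theorem 3.2 with $r=4$ and for which $\mathbb P(\widehat m=m^*)\to0$ whenever $\limsup\kappa_n/\log n\le\kappa$.*

The sign of $s-\Lambda$ is that of $\det(sI-\Sigma)$, which gives the answer for BIC.

**Corollary 2.** *Fix a noise satisfying the tail condition in (3.1). Consider the families in the geometric case that satisfy H$(4,s)$, (3.1), Id and $\nu(m^*)=0$. BIC is consistent for all of them if*
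$$\mu_4+\frac{\mu_3^2}{s-1}<2s+1,$$
*and it is inconsistent for some of them if the opposite strict inequality holds.*

For symmetric noise and $s=2$, the critical kurtosis is $5$. It lies between the Gaussian value $3$ and the Laplace value $6$.

**Remark 2.** These are worst-case thresholds, and a given family may admit smaller penalties. We do not decide the boundary cases $\kappa_n=n^a$ and $\kappa_n=(\Lambda/s)\log n$, and the power $18$ is not optimized. The upper bounds do not cover the separate Lipschitz conditions that [2] uses for NLARCH$(\infty)$ processes.

## 4. Examples

### 4.1. A common construction

Fix $s$ and $\nu$, and put $\beta=\nu/s$. Let
$$\theta=(\theta_1,\vartheta)\in\Theta=[1/2,2]\times[-1,1]^\nu,\quad\theta^*=(1,0),\quad m^*=\{1\},\quad m=\{1,\dots,\nu+1\}.$$
The true process is $X_t=M_*^t\xi_t$, where $M_*(x)=1+bx_1^+$ and $0\le b\le1/(8\|\xi_0\|_r)$.

Suppose that for each large $k$ we have a nonempty finite set $\mathcal U_k$ of functions $U:\mathbb R^\infty\to\mathbb R^2$ whose first coordinate does not depend on $x_1,\dots,x_\nu$. Suppose also that $\max_{U\in\mathcal U_k}\sup_x|U(x)|\to0$, and that for some $\rho<1$, some numbers $\eta_k$ and all $U\in\mathcal U_k$,
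$$|U(0)|\le\eta_k,\qquad|U(x)-U(y)|\le\eta_k\sum_j\rho^j|x_j-y_j|,\qquad\sum_kk^{2s}|\mathcal U_k|^{1/\beta}\eta_k<\infty.\tag{4.1}$$

In the cube $(\frac1{k+1},\frac1k)^\nu$, choose disjoint subcubes of side $ck^{-2}|\mathcal U_k|^{-1/\nu}$, one for each $U\in\mathcal U_k$. Rescaling a fixed smooth bump gives a function $\varphi_U$ with values in $[0,1]$, supported in the subcube of $U$ and equal to $1$ at its centre $\vartheta_U$. Define $(\Gamma^{(1)}_\vartheta,\Gamma^{(2)}_\vartheta)=\sum_{k\ge k_0}\sum_{U\in\mathcal U_k}\varphi_U(\vartheta)U$ and
$$f_\theta(x)=\Gamma^{(1)}_\vartheta(x)+\frac{e^{-1/|\vartheta|^2}}{4\nu}\sum_{i=1}^\nu\vartheta_ix_i,\qquad M_\theta(x)=\theta_1M_*(x)+\frac{\Gamma^{(2)}_\vartheta(x)}{\sqrt2}.\tag{4.2}$$
The linear term, taken to be $0$ at $\vartheta=0$, serves only to make the family identifiable.

**Proposition 1.** *For large $k_0$, the family (4.2) is in the geometric case and has property 1 of Theorem 3.2. With $k=\lceil\log_2n\rceil$,*
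$$\Delta_n:=2\widehat L_n(\widehat\theta(m))-2\widehat L_n(\widehat\theta(m^*))\ge\max_{U\in\mathcal U_k}\sum_{t=1}^nz\big(U^t/M_*^t,\xi_t\big)-O_P\big(n^{(4/r-1)^+}\big).$$

The wrong model is selected when $\Delta_n>\nu\kappa_n$. In the two examples below, $N=2^k$.

### 4.2. A threshold ARCH process with Student noise

Define
$$(\chi,\upsilon)=\Big(\frac{r-2}{r(1+\beta)},\,0\Big)\ \text{ if }r\le4+\beta,\qquad(\chi,\upsilon)=\Big(0,\,\frac{r-2}{r(r+\beta-2)}\Big)\ \text{ otherwise},$$
and put $\omega=\beta(\chi+\upsilon)$ and $\gamma=2/r-2\upsilon$. In both cases
$$\gamma-\chi=a,\qquad1-r\upsilon-\omega=\gamma+\chi,\qquad0<\omega<1.\tag{4.3}$$
Fix a small $\varepsilon>0$ and an integer $l>\omega/\varepsilon$. The noise is standardized Student with $r'=r+\varepsilon$ degrees of freedom, and $b=1/(8\|\xi_0\|_r)$. Set
$$u=N^\upsilon,\qquad h=N^{-\chi-2\varepsilon},\qquad y=N^{\gamma-\varepsilon},\qquad J=\lceil N^{\omega/l}\rceil.$$

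Cut $[u,2u]^{l+1}$ into $J^l$ boxes $B$ by dividing each of the first $l$ sides into $J$ equal parts. Let
$$\psi_B(x)=\Big(1-\frac{2J}u\operatorname{dist}_\infty\big((x_2,\dots,x_{l+2}),B\big)\Big)^+,\qquad\mathcal U_k=\{(0,\sqrt2\,h\psi_B)\}_B.$$
Condition (4.1) holds with $\rho=1/2$ and $\eta_k=ChJ/u$. Indeed $\psi_B(0)=0$, and $J^{l/\beta}hJ/u\le CN^{-\varepsilon}$.

Each alternative raises the volatility after one pattern of the past, and the likelihood picks the pattern that preceded a large innovation. For $r\le4+\beta$, the increase is small and follows an ordinary pattern. For $r>4+\beta$, it is almost of order one and follows a cluster of large values. This explains the two regimes in (1.2).

### 4.3. A white noise

Let $b=0$, so that $X=\xi$. Choose a bounded Lipschitz function $\psi$ with $\mathbb E\psi(\xi_0)=0$ and $\mathbb E\psi(\xi_0)^2=1$, and a unit eigenvector $\mathbf e$ of $\Sigma$ for the eigenvalue $\Lambda$. Fix an integer $J\ge2$ and $0<\varepsilon<\beta/2$, and put
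$$l=\lfloor(\beta/2-\varepsilon)\log N/\log J\rfloor.$$
Split the lags $\nu+1,\dots,\nu+lJ$ into blocks $I_1,\dots,I_l$ of size $J$. Let $\mathcal U_k$ consist of the functions
$$U(x)=h\,\mathbf e\sum_{i=1}^l\psi(x_{j_i}),\qquad j_i\in I_i,\quad hk\sqrt N\in\{1,\dots,k^2\}.$$
Then $|\mathcal U_k|\le k^2N^{\beta/2-\varepsilon}$ and $|U|\le Ck^2N^{-1/2}$. If $\rho$ is close enough to $1$, condition (4.1) holds with $\eta_k=Ck^2N^{-1/2}\rho^{-\nu-lJ}$.

## 5. Proofs

Assume H$(r,s)$. Put
$$G_t(\theta)=\min(|g_t(\theta)|,1),\qquad D_n(\theta)=\sum_{t=1}^nG_t(\theta)^2,\qquad W_t=C\Big(1+\sum_j\alpha_j|X_{t-j}|\Big).$$
The variables $g_t$, $D_t$ and $W_t$ are $\mathcal F_{t-1}$-measurable, and $(W_t)$ is stationary, ergodic and in $L^r$.

For $C$ large, $W_t\ge1$ bounds the following quantities uniformly on $\Theta$: $|f_\theta^t|$, $(M^t_\theta/M^t_{\theta^*})^{\pm1}$, and the norms of the derivatives of $g_t$ of order $0,\dots,s$. Differentiating $z$ gives
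$$|z_t(\theta)-z_t(\theta')|+|G_t(\theta)^2-G_t(\theta')^2|\le CW_t^6(1+\xi_t^2)|\theta-\theta'|.\tag{5.1}$$
Similarly, $\sup_\Theta|\widehat q_t-q_t|\le C(|X_t|+W_t)^2\sum_{j\ge t}\alpha_j|X_{t-j}|$. In the geometric case this is a.s. $O(t^2\rho^t)$, which proves the claim made after (2.1).

We have the exact decomposition
$$z(g,\xi_t)=\langle V(g),\zeta_t\rangle-K(g),\tag{5.2}$$
where
$$V(g)=\Big(\frac{2\mu}{\sigma^2},\sqrt2\Big(1-\frac1{\sigma^2}\Big)\Big),\qquad K(g)=\frac{1+\mu^2}{\sigma^2}-1+2\log\sigma.$$
Near $0$, $V(g)=2g+O(|g|^2)$ and $K(g)=|g|^2+O(|g|^3)$.

We use Freedman's inequality [7] in the following form. If a martingale starting at $0$ has increments bounded by $\tau$ and conditional variances summing to at most $v$, then its maximum exceeds $x$ with probability at most $\exp(-x^2/(2v+2\tau x))$. We also use the fact that, for adapted $Y_t$,
$$\mathbb E[e^{Y_t}\mid\mathcal F_{t-1}]\le1\ \text{ for all }t\quad\Longrightarrow\quad\mathbb P\Big(\sum_{t\le n}Y_t\ge x\Big)\le e^{-x}.\tag{5.3}$$

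### 5.1. Four lemmas

**Lemma 1.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. For each $N\ge3$ there is a measurable map $V_N$ such that, with $G=\min(|g|,1)$, we have $|V_N(g)|\le C_0G\log N$ and*
$$z(g,\xi_t)\le\langle V_N(g),\zeta_t\rangle-c_0G^2\qquad\text{whenever }\sigma\ge1/N.$$

*Proof.* Let $y=(1+\mu^2)/\sigma^2$, $T=2+2\log N$ and $w=\min(1,T/y)$. Multiplying the term $(\xi-\mu)^2/\sigma^2$ by $w$ can only increase $z$, so
$$z(g,\xi)\le\frac{2w\mu}{\sigma^2}\xi+\Big(1-\frac w{\sigma^2}\Big)(\xi^2-1)-(wy-1+2\log\sigma).$$
The first two terms define $V_N$. Their coefficients are at most $T$ in absolute value. On a fixed neighbourhood of $g=0$ we have $w=1$, and they are $O(|g|)$. This gives the bound on $V_N$.

If $y>T$, the last bracket is at least $T-1-2\log N=1$. Otherwise it equals $K(g)$. The function $K$ is positive away from $0$, is equivalent to $|g|^2$ at $0$, and tends to infinity as $(\mu,\sigma)$ leaves the compact subsets of $\mathbb R\times(0,\infty)$. Hence $K\ge c_0G^2$. ∎

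The corank enters through the next lemma.

**Lemma 2.** *(i) If $\Theta'\subset\Theta$ is compact and disjoint from $\Theta^*$, then $\liminf_n\inf_{\Theta'}D_n/n>0$ a.s.*

*(ii) For each $m$ there is an a.s. finite $n_0$ such that, for $n\ge n_0$ and $0<\delta\le1$, each of the sets*
$$\{\theta\in\Theta(m):D_n(\theta)\le n\delta^2\},\qquad\{\theta\in\Theta(m):\mathbb EG_0(\theta)^2\le\delta^2\}$$
*is covered by $C\delta^{-\nu(m)}$ sets of diameter at most $\delta$.*

*Proof.* By compactness it suffices to work in a small ball, of deterministic radius $\varrho$, around each point $\theta_0$. We treat $D_n/n$; the argument for $\mathbb EG_0^2$ is the same.

If $\theta_0\notin\Theta^*$, then on the ball
$$(D_n(\theta)/n)^{1/2}\ge(D_n(\theta_0)/n)^{1/2}-\varrho\Big(\frac1n\sum_{t\le n}W_t^2\Big)^{1/2}.$$
For small $\varrho$ the right side has a positive limit, by the ergodic theorem. This proves (i), and also (ii) near such a point.

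Now let $\theta_0\in\Theta(m)\cap\Theta^*$. Let $A_t$ be the Jacobian of $g_t$ at $\theta_0$ in the coordinates of $m$, and let $\pi$ be the orthogonal projection onto the kernel of $F(\theta_0,m)$. Then $A_t\pi=0$ a.s. For a large fixed $w$, the ergodic theorem gives $c_1>0$ such that, for all large $n$ and all $v$,
$$\frac1n\sum_{t\le n}|A_tv|^2\mathbf 1_{W_t\le w}\ge c_1^2|v-\pi v|^2.$$

Choose $\varrho$ with $w\varrho\le\min(1,c_1/2)$. Let $\theta,\theta'$ be points of the set under study in the ball, and put $v=\theta-\theta'$. When $W_t\le w$, we have $G_t=|g_t|$ on the ball and $|g_t(\theta)-g_t(\theta')-A_tv|\le w\varrho|v|$. Hence $c_1|v-\pi v|\le2\delta+c_1|v|/2$, and so
$$|v|\le2|\pi v|+4\delta/c_1.$$
Cut the projection of the ball into $C\delta^{-\nu(m)}$ pieces of diameter at most $\delta$. The part of our set above each piece has diameter at most $C\delta$. A bounded subdivision finishes the proof. ∎

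Smoothness enters through an interpolation property. Let $d'$ be the number of monomials of degree less than $s$ in $d$ variables.

**Lemma 3.** *Let $S_1\supset\dots\supset S_n$ be subsets of $\Theta$ of diameter at most $\delta\le1$. Then $\{1,\dots,n\}$ splits into at most $C\log(e/\delta)$ intervals with the following property. For an interval with last element $j$, there are at most $d'$ nodes $\theta^{(\iota)}\in S_j$ such that, for every $i$ in the interval and every $\theta\in S_i$,*
$$\Big|g_t(\theta)-\sum_\iota c_\iota(\theta)g_t(\theta^{(\iota)})\Big|\le C_1W_t\delta^s\quad\text{for all }t,\qquad|c_\iota(\theta)|\le4.\tag{5.4}$$
*The nodes and coefficients depend only on $\delta$ and the sets. The constants depend only on $d$ and $s$.*

*Proof.* We may assume that $S_1$ contains a point $\theta_0$. Let $\phi(\theta)\in[-1,1]^{d'}$ list the monomials of degree less than $s$ in $(\theta-\theta_0)/\delta$. By Taylor's formula, $g_t(\theta)=P_t\phi(\theta)+O(W_t\delta^s)$ on $S_1$, for a matrix $P_t$ of norm at most $CW_t$.

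Let $\Phi_i$ consist of $\phi(S_i)$ and of the standard basis vectors multiplied by $\delta^s$. Let $v_i$ be the supremum of the absolute determinants of $d'$ vectors from $\Phi_i$. This sequence is nonincreasing and lies in $[\delta^{sd'},d'!]$. Our intervals are those on which $\lfloor\log_2v_i\rfloor$ is constant.

For an interval ending at $j$, choose a basis in $\Phi_j$ with absolute determinant at least $v_j/2$. This is at least $v_i/4$ for every $i$ in the interval. Since $\Phi_j\subset\Phi_i$, Cramer's rule shows that every $\phi(\theta)$ with $\theta\in S_i$ has coordinates in $[-4,4]$ in this basis. Apply $P_t$ to this expansion. The basis vectors from $\phi(S_j)$ provide the nodes, and the others contribute $O(W_t\delta^s)$. ∎

Now fix $m$ and an integer $\nu\ge\max(1,\nu(m))$, and put
$$p=\frac r2,\qquad\lambda=\min\Big\{\frac p{2+\beta},\frac r{r+\beta}\Big\}.$$
Then $\lambda<1$, $\lambda\le p/2$ and $a=(1-\lambda)/(p-\lambda)$. For $R\ge1$, define the envelope
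$$\mathcal E_t(R)=\sup\{G_t(\theta):\ \theta\in\Theta(m),\ D_t(\theta)\le R\},\qquad\sup\emptyset=0.$$
By continuity and compactness, it is $\mathcal F_{t-1}$-measurable.

**Lemma 4.** *Almost surely, for all large $N$ and all $1\le R\le N$,*
$$\sum_{t\le N}\mathcal E_t(R)^p\le(\log N)^3N^{1-\lambda}R^\lambda.$$

*Proof.* Enlarge $n_0$ so that $\sum_{t\le2n}W_t^r\le Cn$ for $n\ge n_0$. Consider a block $n<t\le2n$, where $n$ is a power of two with $\max(R,n_0)\le n<N$. Put $h_0=(R/n)^{1/(2+\beta)}$, and for $h\in[h_0,1]$ set
$$u=(h/h_0)^{(2+\beta)/(r+\beta)},\qquad\delta=(h/u)^{1/s}.$$
Since $1\le u\le h/h_0$, we have $h_0\le\delta\le1$, and therefore $R\le n\delta^2$.

In the block, the sets $S_t=\{\theta\in\Theta(m):D_t(\theta)\le R\}$ decrease and lie in $\{D_n\le n\delta^2\}$. By Lemma 2 they are covered by $C\delta^{-\nu}$ cells of diameter at most $c\delta$, where $c\le1$ is chosen with $C_1c^s\le1/2$. Apply Lemma 3 to their traces on each cell. This produces at most $C\delta^{-\nu}\log N$ nodes in total.

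Suppose that $\mathcal E_t(R)>h$ and $W_t\le u$. The error in (5.4) is then at most $h/2$. So some node attached to an interval containing $t$ satisfies $G_t(\theta^{(\iota)})\ge h/(8d')$. That node has $D_j(\theta^{(\iota)})\le R$ at the end $j$ of its interval, so it can play this role at most $CR/h^2$ times. Consequently
$$\#\{t\in(n,2n]:\mathcal E_t(R)>h\}\le C\delta^{-\nu}Rh^{-2}\log N+Cnu^{-r}\le Cnu^{-r}\log N,$$
because $\delta^{-\nu}Rh^{-2}=nu^\beta(h_0/h)^{2+\beta}=nu^{-r}$.

The quantity $h^pu^{-r}$ is a constant times a power of $h$. Its maximum on $[h_0,1]$ is therefore reached at an endpoint, and it equals $(R/n)^\lambda$. The terms with $\mathcal E_t(R)\le h_0$ contribute at most $nh_0^p$. Summing over the levels $h=2^ih_0\le1$ gives
$$\sum_{n<t\le2n}\mathcal E_t(R)^p\le C(\log N)^2n^{1-\lambda}R^\lambda.$$
The sum over the blocks is geometric, and the remaining initial terms contribute at most $2\max(R,n_0)$. ∎

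### 5.2. Proof of Theorem 3.1

We first show that a.s., for all large $n$,
$$\sup_{\Theta(m)}\Big(Z_n+\frac{c_0}2D_n\Big)\le Cn^a(\log n)^{18}.\tag{5.5}$$

Let $N$ run over the powers of two. Almost surely, $W_t$ and $|\xi_t|$ are at most $N$ for all $t\le N$ once $N$ is large. By (5.1), for $n\le N$ we may replace $\Theta(m)$ by a deterministic $N^{-10}$-net, at a cost $o(1)$. This net has at most $CN^{10d}$ points.

Let $R_0=N^a(\log N)^{18}$, and let $R$ be a power of two in $[R_0,N]$. Put $\tau=R/(\log N)^3$, $\mathcal E_t=\mathcal E_t(R)$ and $A=(\log N)^3N^{1-\lambda}R^\lambda$. Since $p-\lambda\ge p/2$ and $p>1$,
$$A\tau^{-p}\le(\log N)^{3+3p-18(p-\lambda)}\le(\log N)^{-3}.$$

Let $H_t\in\mathcal F_{t-1}$ be the event $\sum_{i\le t}\mathcal E_i^p\le A$. By the conditional Markov inequality,
$$\mathbb P\big(\exists t\le N:\ H_t\text{ holds and }|\zeta_t|\mathcal E_t>\tau\big)\le A\tau^{-p}\,\mathbb E|\zeta_0|^p\le C(\log N)^{-3}.$$
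This is summable over $R$ and $N$. By the Borel–Cantelli lemma and Lemma 4, a.s. for large $N$, both $H_t$ and $|\zeta_t|\mathcal E_t\le\tau$ hold for all $t\le N$ and all $R$.

For $\theta$ in the net, define
$$Y_t=\langle V_N(g_t(\theta)),\zeta_t\rangle\,\mathbf 1\{D_t(\theta)\le R,\ H_t,\ |\zeta_t|\mathcal E_t\le\tau\}.$$
On $\{D_t(\theta)\le R\}$ we have $G_t(\theta)\le\mathcal E_t$, so $|Y_t|\le C_0\tau\log N$. Since $\mathbb E\zeta_0=0$,
$$\sum_{t\le N}\big|\mathbb E[Y_t\mid\mathcal F_{t-1}]\big|\le CA\tau^{1-p}\log N\le C\tau\log N=o(R).$$

The sum of the conditional variances is at most $CR(\log N)^2$ if $p\ge2$, and at most $CA\tau^{2-p}(\log N)^2$ if $p<2$. In both cases it is at most $C\tau^2(\log N)^2$. Freedman's inequality yields
$$\mathbb P\Big(\max_{n\le N}\sum_{t\le n}Y_t>c_0R/4\Big)\le e^{-c(\log N)^2}.$$
This is summable over the net, $R$ and $N$.

Given $n\le N$ and $\theta$ in the net, take the smallest admissible $R\ge D_n(\theta)$. Then $R\le2\max(R_0,D_n(\theta))$. By Lemma 1, a.s. for large $N$,
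$$Z_n(\theta)\le\frac{c_0R}4-c_0D_n(\theta)\le\frac{c_0}2R_0-\frac{c_0}2D_n(\theta).$$
Taking $N/2<n\le N$ proves (5.5), and hence the first assertion.

Since $\theta^*\in\Theta(m^*)$,
$$\widehat C(m)-\widehat C(m^*)\ge(|m|-|m^*|)\kappa_n-\sup_{\Theta(m)}Z_n-4\sup_\Theta|\widehat L_n-L_n|.\tag{5.6}$$
If $m\ne m^*$ is correct, the right side is at least $(1-o(1))\kappa_n$. If $m$ is not correct, then (5.5) and Lemma 2(i) give $\sup_{\Theta(m)}Z_n\le-cn$ eventually, and the right side is positive because $\kappa_n=o(n)$. Thus $\widehat m=m^*$ eventually.

Finally, $Z_n(\widehat\theta(m^*))\ge-o(n)$, so $D_n(\widehat\theta(m^*))=o(n)$ by (5.5). Lemma 2(i) gives the convergence to $\Theta^*$. ∎

### 5.3. Proof of Proposition 1

The bumps have disjoint supports. At level $k$, their derivatives of order at most $s$ are bounded by $Ck^{2s}|\mathcal U_k|^{1/\beta}$. By (4.1), the series $\Gamma$ converges in $C^s$. Moreover, $\Gamma$ and its derivatives have Lipschitz coefficients $o(1)\rho^j$, and $\sup|\Gamma|=o(1)$, as $k_0\to\infty$.

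So for large $k_0$, S$(s)$ holds in the geometric case and $M_\theta\ge1/4$. The sum that defines $\Theta(r)$ is at most $1/4+2b\|\xi_0\|_r+o(1)<1$.

The true process is a martingale difference sequence. Hence $X_{-1},\dots,X_{-\nu}$ are orthogonal to each other and to $\Gamma^{(1)}_\vartheta(X_{-1},X_{-2},\dots)$, which depends only on earlier values. Thus $f^0_\theta$ determines $e^{-1/|\vartheta|^2}\vartheta$, and hence $\vartheta$. Then $M^0_\theta$ determines $\theta_1$, which proves Id.

At $\theta^*$ the derivatives of $g_0$ in $\vartheta$ vanish, while $\partial_1g_0=(0,\sqrt2)$. So $\nu(m^*)=0$ and $\nu(m)=\nu$.

In the geometric case we may replace $\widehat L_n$ by $L_n$ at a bounded cost. With $\bar v=n^{-1}\sum_{t\le n}\xi_t^2$,
$$\sup_{\Theta(m^*)}Z_n\le n(\bar v-1-\log\bar v)=O_P\big(n^{(4/r-1)^+}\big).$$
This follows from the central limit theorem if $r\ge4$, and from the Marcinkiewicz–Zygmund law otherwise.

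At $\theta=(1,\vartheta_U)$, the vector $g_t(\theta)$ differs from $U^t/M_*^t$ only through the linear term in (4.2). Uniformly in $U\in\mathcal U_k$, this term changes $Z_n$ by at most
$$Ce^{-k^2/\nu}\sum_{t\le n}\Big(1+|\xi_t|+\sum_{i\le\nu}|X_{t-i}|\Big)^2=o_P(1).\qquad∎$$

### 5.4. Proof of Theorem 3.2

We use the family of Section 4.2, with $N/2<n\le N$. Property 1 follows from Proposition 1, and property 2 is clear.

*Step 1: a large innovation follows some box.* Let $O_t$ be the event
$$(X_{t-2},\dots,X_{t-l-2})\in[u,2u]^{l+1},\qquad X_{t-1}\le0,\qquad\xi_t^2>y.$$
It occurs if the following happen in turn: $\xi_{t-l-3}\le0$; $\xi_{t-l-2}\in[u,2u]$; the next $l$ values of $X$ stay in $[u,2u]$; $\xi_{t-1}\le0$; and $\xi_t^2>y$.

After a value in $[u,2u]$, the volatility lies in $[bu,(1+2b)u]$. So each of the $l$ middle steps has conditional probability at least $c$, and
$$\mathbb P(O_t\mid\mathcal F_{t-l-4})\ge cu^{-r'}y^{-r'/2}=cN^{-(1+\varepsilon/r)(1-r\varepsilon/2)}.$$
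This bound, multiplied by $n$, tends to infinity. Considering times spaced by $l+4$, we see that some $O_t$ with $t\le n$ occurs with probability tending to one.

*Step 2: no box is visited often.* Let $Q_B=\#\{t\le n:\psi_B^t>0\}$. A visit at time $t$ requires $X_{t-l-2}\ge u/2$. It also requires each of the next $l$ values to fall in a given interval of length $2u/J$ inside $[u/2,\infty)$. After a value of at least $u/2$, the conditional density of $X$ is at most $C/u$. Hence
$$\mathbb P(\psi_B^t>0\mid\mathcal F_{t-l-2})\le CJ^{-l}\mathbf 1\{X_{t-l-2}\ge u/2\}.$$

The variable $\psi_B^t$ is $\mathcal F_{t-2}$-measurable. Apply (5.3) on each residue class modulo $l$, and take a union bound over the $J^l\le CN$ boxes. With probability tending to one,
$$\max_BQ_B\le CJ^{-l}\sum_{t\le n}\mathbf 1\{X_{t-l-2}\ge u/2\}+2l\log N.$$
The sum has mean at most $CNu^{-r}$. By (4.3), $\max_BQ_B=O_P(N^{\gamma+\chi})$.

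*Step 3: the gain.* For a box $B$, put $w_t=h\psi_B^t/M_*^t$ and $v_t=1-(1+w_t)^{-2}$. For large $N$ we have $w_t\le v_t\le2w_t$ and $K(0,\sqrt2w_t)\le2w_t^2$. With $Y_t=\xi_t^2\mathbf 1_{\xi_t^2\le y}$, the decomposition (5.2) gives
$$\sum_{t\le n}z\big((0,\sqrt2w_t),\xi_t\big)\ge\sum_{t\le n}v_t\xi_t^2\mathbf 1_{\xi_t^2>y}+\sum_{t\le n}v_t(Y_t-1)-2h^2Q_B.$$
On $O_t$ we have $M_*^t=1$, so by Step 1 the first sum is at least $hy=N^{a-3\varepsilon}$ for some box. By Step 2, the last term is $O_P(N^{a-4\varepsilon})$ uniformly in $B$.

For the middle sum, let $p'=\min(r/2,2)$. We have $e^{-x}\le1-x+x^{p'}$ for $x\ge0$, and $1-\mathbb EY_0\le Cy^{1-p'}$. Therefore
$$\log\mathbb Ee^{-x(Y_0-1)}\le C(xy^{1-p'}+x^{p'}),\qquad x\ge0.$$
Use this with $x=v_t(\log N)^2/(hy)\le2(\log N)^2/y$. By (5.3), with probability tending to one, all boxes satisfy
$$\sum_{t\le n}v_t(Y_t-1)\ge-\frac{hy}{(\log N)^2}\Big(C(\log N)^4y^{-p'}Q_B+2\log N\Big).$$

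We have $\gamma+\chi<p'\gamma$. If $r\ge4$, this is the inequality $a>0$. If $r<4$, it reads $1-\omega<1$. So for small $\varepsilon$ the right side above is $-o_P(hy)$, uniformly in $B$.

Since $a>(4/r-1)^+$, we may also take $\varepsilon$ so small that $a-3\varepsilon>\max(a',(4/r-1)^+)$. Proposition 1 then gives $\mathbb P(\Delta_n\ge n^{a-3\varepsilon}/2)\to1$, and property 3 follows. ∎

### 5.5. Proof of Theorem 3.3

By (3.1) and Minkowski's inequality, $\|W_0\|_q\le Cq^{1/\gamma_0}$ for all $q\ge1$. So $W_0$ has stretched exponential tails, as does $\zeta_0$.

Choose $\tau_N=(\log N)^C$ such that $\mathbb E[(1+|\zeta_0|)\mathbf 1_{|\zeta_0|>\tau_N}]\le N^{-2}$ for large $N$. Let $\zeta_t^N$ be $\zeta_t\mathbf 1_{|\zeta_t|\le\tau_N}$ minus its mean. For predictable vectors $v_t$ and $x>0$, Hoeffding's lemma and (5.3) give
$$\mathbb P\Big(\sum_{t\le n}\langle v_t,\zeta^N_t\rangle\ge x\tau_N^2\sum_{t\le n}|v_t|^2+\frac{(10d+1)\log N}x\Big)\le N^{-10d-1}.\tag{5.7}$$

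**Lemma 5.** *Let $\mathcal T\subset\{1,\dots,n\}$ be a predictable random set with $|\mathcal T|\le N$ and $W_t\le N$ on $\mathcal T$. For large $N$, with probability at least $1-C/N$,*
$$\sup_\Theta\sum_{t\in\mathcal T}\Big(z_t+\frac{c_0}2G_t^2\Big)\le(\log N)^C.$$

*Proof.* With probability at least $1-1/N$, we have $|\zeta_t|\le\tau_N$ on $\mathcal T$. By (5.1) it then suffices to consider an $N^{-10}$-net. Apply Lemma 1, and replace $\zeta_t$ by $\zeta_t^N$ at a cost $o(1)$. Conclude by (5.7), with $v_t=V_N(g_t(\theta))\mathbf 1_{t\in\mathcal T}$ and $x=c_0/(2C_0^2\tau_N^2(\log N)^2)$. ∎

**Lemma 6.** *With probability tending to one, all $\theta\in\Theta$ satisfy*
$$\big|D_n(\theta)-n\mathbb EG_0(\theta)^2\big|\le\tfrac12n\mathbb EG_0(\theta)^2+C(\log n)^4.$$

*Proof.* Replace $(\xi_i)_{i\le0}$ by an independent copy, and mark the resulting variables by $\circ$. For $t\ge1$, the numbers $\epsilon_t=\|X_t-X_t^\circ\|_2$ satisfy $\epsilon_t\le\sum_ja_j\epsilon_{t-j}$, where $a_j=\alpha_j(f_{\theta^*})+\alpha_j(M_{\theta^*})$.

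Choose $\rho<1$ with $\sum_ja_j\rho^{-j}\le1$ and $\sum_j\alpha_j\rho^{-j}<\infty$. By induction, $\epsilon_t\le C\rho^t$. Since $|g_t-g_t^\circ|\le CW_t\sum_j\alpha_j|X_{t-j}-X^\circ_{t-j}|$, we obtain $\|G_t(\theta)-G_t^\circ(\theta)\|_1\le C\rho^t$, uniformly in $\theta$.

Hence $G_t(\theta)^2$ is within $C\rho^l$, in $L^1$, of its conditional mean given $\xi_{t-1},\dots,\xi_{t-l}$. Take $l=\lceil(\log n)^2\rceil$, so that this error is smaller than every power of $1/n$.

On each residue class modulo $l$, these conditional means are i.i.d. with values in $[0,1]$. By Bernstein's inequality, their sum differs from its mean by at most half this mean plus $(\log n)^2$, except with probability $2e^{-c(\log n)^2}$. Sum over the classes, take a union bound over an $n^{-10}$-net, and use that $G_t^2$ is $2W_t$-Lipschitz. ∎

We now prove the theorem. The random assertions below hold with probability tending to one.

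*Step 1: localization.* Apply Lemma 5 with $N=n$ and $\mathcal T=\{t\le n:W_t\le n\}$, and then Lemma 6. For $R=(\log n)^C$ with $C$ large, every $\theta\in\Theta(m)$ with $Z_n(\theta)\ge0$ lies in the deterministic set
$$S=\{\theta\in\Theta(m):\ n\mathbb EG_0(\theta)^2\le R\},$$
and $\sup_SD_n\le2R$.

Put $\tau=\tau_n$ and $h=1/(\tau\log n)$. Choose $u=(\log n)^C$ with $n\mathbb P(W_0>u)\to0$. We may assume that $W_t\le u$ and $|\zeta_t|\le\tau$ for all $t\le n$.

*Step 2: exceptional times.* Call $t$ exceptional if $W_t\le u$ and $\sup_SG_t>h$. Cut $S$ into $(\log n)^C$ pieces of diameter at most $(h/(2C_1u))^{1/s}$, and apply Lemma 3 to each piece.

At an exceptional time, some node has $G_t\ge h/(8d')$. For each node this has probability at most $CR/(nh^2)$. So there are at most $N=(\log n)^C$ exceptional times, and we may take $N\ge u$. Apply Lemma 5 to the first $N$ of them. Their contribution to $Z_n$ is at most $(\log\log n)^C$, uniformly in $\theta$.

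Put $\bar g_t=g_t\mathbf 1\{W_t\le u,\ \sup_SG_t\le h\}$. By (5.2), up to an error $o(1)$ it remains to bound
$$\bar Z(\theta)=\sum_{t\le n}\Big(\langle V(\bar g_t(\theta)),\zeta_t^n\rangle-K(\bar g_t(\theta))\Big)$$
on a deterministic $n^{-10}$-net of $S$.

*Step 3: a smaller net.* Let $\epsilon=(\log n)^{-A}$, where $A$ is chosen below, and define $\delta$ by $\delta^s=\epsilon n^{-1/2}$. Since $s\ge2$, we have $R\le n\delta^2$ for large $n$. By Lemma 2, $S$ splits into $C\delta^{-\nu(m)}$ pieces of diameter at most $\delta$.

Apply Lemma 3 to each piece. Subdivide the piece according to the cube of side $\epsilon$ that contains the coefficient vector $(c_\iota(\theta))$, and choose one representative in each nonempty part. The representatives form a deterministic set $S'\subset S$ with
$$|S'|\le n^{\nu(m)/(2s)}(\log n)^C.$$

If $\theta'$ represents $\theta$, then (5.4) gives
$$|\bar g_t(\theta)-\bar g_t(\theta')|\le\epsilon\sum_\iota G_t(\theta^{(\iota)})+2C_1u\epsilon n^{-1/2}.$$
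As $R$, $u$ and $\tau$ do not depend on $A$, a large $A$ ensures that
$$\sum_{t\le n}|\bar g_t(\theta)-\bar g_t(\theta')|^2\le C\epsilon^2(R+u^2)\le\frac1{R\tau^2(\log n)^3}.$$

Near $0$ we have $|K(g)-K(g')|\le C(|g|+|g'|)|g-g'|$. By the Cauchy–Schwarz inequality, the $K$-terms of $\bar Z(\theta)$ and $\bar Z(\theta')$ differ by $o(1)$. By (5.7) with $N=n$ and $x=(\log n)^2$, the difference of the $V$-terms is at most $C/\log n$, simultaneously over the $n^{-10}$-net. Thus $\sup_S\bar Z\le\max_{S'}\bar Z+o(1)$.

*Step 4: the constant.* Fix $\Lambda'>\Lambda$ and put $x=1/(2\Lambda')$. We have $\operatorname{Cov}(\zeta_0^n)\preceq\Lambda I$ and $h\tau\to0$. Also, $|V(g)|^2=(4+o(1))K(g)$ uniformly in $|g|\le h$. For such $g$ and large $n$,
$$\log\mathbb Ee^{x\langle V(g),\zeta_0^n\rangle}\le(2+o(1))x^2\Lambda K(g)\le xK(g).$$
By (5.3), $\mathbb P(\max_{S'}\bar Z\ge y)\le|S'|e^{-y/(2\Lambda')}$. Taking $\Lambda'$ close to $\Lambda$ proves the first assertion.

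Under Id, a correct model $m$ contains $m^*$. If $F(\theta^*,m^*)$ is invertible, then $F(\theta^*,m)$ has rank at least $|m^*|$, so $\nu(m)\le|m|-|m^*|$. The second assertion now follows from (5.6), with incorrect models excluded as in Section 5.2. ∎

### 5.6. Proof of Theorem 3.4

We use the family of Section 4.3, with $N/2<n\le N$. By (5.2), there is a fixed vector $\mathbf e'$ such that, for small real $w$,
$$z(w\mathbf e,\xi_t)=2w\langle\mathbf e,\zeta_t\rangle-w^2\big(1+\langle\mathbf e',\zeta_t\rangle\big)+O\big(|w|^3(1+|\zeta_t|)\big).$$
We apply this with $w=h\sum_i\psi(\xi_{t-j_i})=O(k^2N^{-1/2})$. The cubic terms sum to $o_P(1)$, uniformly over $\mathcal U_k$.

For any lags $j,j'\ge1$, both
$$\sum_{t\le n}\big(\psi(\xi_{t-j})\psi(\xi_{t-j'})-\mathbf 1_{j=j'}\big)\quad\text{and}\quad\sum_{t\le n}\psi(\xi_{t-j})\psi(\xi_{t-j'})\langle\mathbf e',\zeta_t\rangle\tag{5.8}$$
are sums of centred uncorrelated terms, so their $L^2$ norms are at most $C\sqrt n$. Only $O(k^2)$ pairs of lags occur. Hence, uniformly over $\mathcal U_k$,
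$$\sum_{t\le n}z(U^t,\xi_t)=2h\sqrt{n\Lambda}\sum_{i=1}^lT_{j_i}-nh^2l+o_P(1),\qquad T_j=\frac1{\sqrt{n\Lambda}}\sum_{t\le n}\langle\mathbf e,\zeta_t\rangle\psi(\xi_{t-j}).$$

Take any $2J$ distinct lags, possibly depending on $n$. By the martingale central limit theorem, the corresponding $T_j$ converge to independent standard Gaussian variables. Indeed, (5.8) controls the conditional covariances, and Lindeberg's condition holds because $\psi$ is bounded. Since $\mathbb ET_j^2=1$ also holds for the limit, the squares are uniformly integrable.

Let $e_J$ be the mean of the maximum of $J$ independent standard Gaussian variables. It follows that the means of the variables $\max_{j\in I_i}T_j$ tend to $e_J$, and that their covariances tend to $0$, uniformly over distinct blocks. Their variances are at most $J$. By Chebyshev's inequality,
$$\frac1l\sum_{i=1}^l\max_{j\in I_i}T_j\to e_J\quad\text{in probability}.$$

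Choose the maximizing lags, and choose $h$ in the grid with $h\sqrt n\to\sqrt\Lambda\,e_J$. Proposition 1 with $r=4$ gives
$$\Delta_n\ge\Big(\Lambda\Big(\frac\beta2-\varepsilon\Big)\frac{e_J^2}{\log J}+o_P(1)\Big)\log n.$$
We have $e_J^2\sim2\log J$ as $J\to\infty$, and $\nu\kappa<\Lambda\beta$. So the constant exceeds $\nu\kappa$ for large $J$ and small $\varepsilon$, and then $\mathbb P(\Delta_n>\nu\kappa_n)\to1$. ∎
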